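\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\Blk}{\mathsf{Blk}}
\newcommand{\Det}{\mathsf{Det}}

\begin{document}
\title{How Close Is Conditioning to Optimal? Entropy and Determinant Bounds from Small Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inequalities of Han, Sz\'asz, and Fischer bound a joint entropy or a determinant by quantities attached to subsets of the variables. All follow from submodularity, and Jakhar, Kurri, Chillara, and Prabhakaran (2026) showed that conditioning tightens them. We ask whether any other argument can do much better than conditioning. We compare all homogeneous linear upper bounds on $n$ variables that involve only sets of size at most $k$, and measure each by its gain over subadditivity.

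We prove that no such bound valid for all submodular functions gains more than $2k$ times as much as the best conditioning bound, whatever $n$ is. The factor cannot be lowered below $2k-4$. For $k=2$ and $n\geq3$ the exact factor is $2-2/(n-1)$, even if we admit every bound valid for differential entropies of random vectors or for log-determinants of block positive definite matrices. For these two classes the situation changes at $k=3$: for each fixed $k\geq3$, we obtain non-Shannon bounds whose gain on suitable inputs is $\Omega(\sqrt n)$ times that of every bound provable by submodularity. For matrices with scalar entries, a gap of $\Omega(n)$ occurs already at $k=2$. However, bounds for correlation matrices that are products of nonnegative powers of Schur complement determinants always stay within a factor $k$ of conditioning.
\end{abstract}

\section{Introduction}
Differential entropy is a submodular set function, and so is the logarithm of a principal minor of a positive definite matrix~\cite{Fujishige}. Submodularity gives upper bounds on the value of the whole set in terms of the values of smaller sets. The simplest is subadditivity, which is refined by Han's inequality~\cite{Han} and by fractional subadditivity~\cite{MT}. Dembo, Cover, and Thomas~\cite{DCT} obtained the determinantal inequalities of Hadamard, Sz\'asz, Fischer, and Ky Fan~\cite{Fan} by applying bounds of this kind to Gaussian vectors.

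Jakhar \emph{et al.}~\cite{JKCP} identified conditioning as the reason that Ky Fan's inequality improves on Hadamard's, and used it to improve the inequalities of Han, Sz\'asz, and Fischer. One can go further and give each variable its own conditioning set. For any ordering of the variables,
\begin{align}\label{eq:intro}
h(X_1,\dots,X_n)\leq\sum_{i=1}^n h(X_i\mid X_{T_i}),
\end{align}
where $T_i$ is a set of predecessors of $i$. When only marginals of at most $k$ variables are available, we require $|T_i|\leq k-1$. For $k=2$, the best choice is the Chow--Liu tree~\cite{CL}.

Many valid bounds are not of the form \eqref{eq:intro}. A proof by submodularity may pass through large sets whose values cancel at the end. Entropy also obeys inequalities that do not follow from submodularity~\cite{ZY,MMRV}, and the validity of linear information inequalities is undecidable~\cite{Undec}. How much is lost, then, by using conditioning alone? We measure a bound by its \emph{gain}, the amount by which it improves on subadditivity, and consider homogeneous linear bounds that involve sets of size at most $k$. The results are the following.

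\begin{itemize}[leftmargin=*]
\item A bound valid for all submodular functions gains at most $2k$ times as much as the best conditioning bound, and the best factor independent of $n$ is at least $\max\{k,2k-4\}$ (Theorem~\ref{thm:main}). A greedy choice of conditioning sets comes within a factor $8k$ (Proposition~\ref{prop:greedy}).
\item For differential entropy of random vectors and for block determinants, conditioning is optimal up to a factor independent of $n$ when $k=2$, and for no larger $k$. The exact factor for $k=2$ and $n\geq3$ is $2-2/(n-1)$ (Theorem~\ref{thm:pairs}). For fixed $k\geq3$ it is $\Omega(\sqrt n)$ (Theorem~\ref{thm:gap}).
\item For correlation matrices with scalar entries, every valid bound that is a product of nonnegative powers of Schur complement determinants is within a factor $k$ of conditioning, however it is proved (Theorem~\ref{thm:positive}). With negative powers, a new inequality in the $2\times2$ minors gains more than $n/16$ times as much as conditioning on suitable matrices (Theorem~\ref{thm:scalar}).
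\end{itemize}

Measuring the improvement over the independent model is customary in the learning of graphical models~\cite{KS}. Martin \emph{et al.}~\cite{Martin} studied the largest joint entropy compatible with given single and pairwise entropies. In index coding, Shannon inequalities are known to beat the bound from acyclic orderings by a polynomial factor~\cite{BKL}. In database theory, non-Shannon inequalities are known to improve polymatroid size bounds~\cite{ANS,MR}. We know of no earlier comparison, uniform in $n$, between conditioning and all submodular bounds from small marginals.

Several ingredients of the proofs have earlier sources. Restoring submodularity by adding a function of cardinality goes back to Csirmaz's barrier for secret sharing~\cite{Csirmaz}. The passage from ranks to determinants is used in~\cite{HJ,CGY}. Theorem~\ref{thm:pairs} uses the standard matrices that commute or anticommute according to a graph, and its conclusion is similar in spirit to the constant amortized rate for conditional disclosure of secrets~\cite{AARV}. The resampling step in Theorem~\ref{thm:gap} is that of~\cite{ZY,MMRV}.

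\section{Preliminaries}
\textit{Notation}: We write $[1:n]=\{1,\dots,n\}$ and assume $k\geq2$. A set is \emph{small} if it has at most $k$ elements. We omit braces around singletons. For a set function $f$, let $f(S\mid T)=f(S\cup T)-f(T)$. If $K$ is a matrix with $n\times n$ blocks, then $K(S)$ is its principal submatrix on the blocks indexed by $S$, and $|K(S)|$ is the determinant, with $|K(\emptyset)|=1$. Matrices are real and logarithms are natural.

\begin{definition}
A function $f:2^{[1:n]}\to\mathbb R$ is submodular if
\begin{align}\label{eq:square}
f(S\cup\{a,b\})-f(S\cup a)-f(S\cup b)+f(S)\leq0
\end{align}
for all $S$ and all distinct $a,b\notin S$. It is supermodular if $-f$ is submodular. The total correlation of a submodular $f$ with $f(\emptyset)=0$ is
\begin{align}
\nu_f(S)=\sum_{i\in S}f(i)-f(S).
\end{align}
\end{definition}

The function $\nu=\nu_f$ is supermodular and vanishes on sets of size at most one. Hence it is nonnegative and nondecreasing. It is unchanged when a modular function $S\mapsto\sum_{i\in S}b_i$ is added to $f$. For disjoint sets $T,S_1,\dots,S_N$, conditional subadditivity reads
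\begin{align}\label{eq:condsub}
\nu(T\cup S_1\cup\dots\cup S_N)\geq\nu(T)+\sum_{l=1}^N\nu(S_l\mid T).
\end{align}

We consider four classes of set functions.
\begin{itemize}[leftmargin=*]
\item $\Sub$: all submodular functions with $f(\emptyset)=0$.
\item $\Ent$: the functions $h(X_S)$, where $X_1,\dots,X_n$ are random vectors of arbitrary dimensions with a joint density, and all these differential entropies are finite.
\item $\Blk$: the functions $\ln|K(S)|$, where $K$ is positive definite with blocks of arbitrary sizes.
\item $\Det$: the members of $\Blk$ with $1\times1$ blocks.
\end{itemize}
Up to a factor of two and a modular term, each class contains the next. Each is closed under the addition of modular functions, since variables can be rescaled.

\begin{definition}
A $k$-local bound is an inequality
\begin{align}\label{eq:local}
f([1:n])\leq\sum_{1\leq|S|\leq k}c_Sf(S)
\end{align}
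with real coefficients of either sign. Its gain at $f$ is $\sum_if(i)-\sum_Sc_Sf(S)$.
\end{definition}

If \eqref{eq:local} is valid on one of the four classes, adding modular functions shows that $\sum_{S\ni i}c_S=1$ for every $i$. The bound then takes the form
\begin{align}\label{eq:nuform}
\nu_f([1:n])\geq\sum_{2\leq|S|\leq k}c_S\nu_f(S),
\end{align}
and its gain is the right side of \eqref{eq:nuform}. Conversely, every inequality of the form \eqref{eq:nuform} is a $k$-local bound. On $\Det$, the gain is the logarithm of the factor by which the bound improves on Hadamard's inequality. Bounds that hold only for discrete entropy, because they need $H(X\mid Y)\geq0$, are not considered here.

\begin{definition}
For an ordering $\sigma$ of $[1:n]$, let $m_i^\sigma$ be the maximum of $\nu_f(i\mid T)$ over all sets $T$ of at most $k-1$ predecessors of $i$. The conditioning gain of $f$ is
\begin{align}
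G_k(f)=\max_\sigma\sum_{i=1}^nm_i^\sigma .
\end{align}
For a class $\mathsf F$, let $R_{\mathsf F}(n,k)$ be the infimum of all $R\geq0$ such that every $k$-local bound valid on $\mathsf F$ has gain at most $R\,G_k(f)$ at every $f\in\mathsf F$.
\end{definition}

Thus $G_k(f)$ is the largest gain of a $k$-local bound of the form \eqref{eq:intro}. If $A$ is an initial segment of $\sigma$ and $S$ is small, adding the elements of $S\setminus A$ in order gives
\begin{align}\label{eq:segment}
\nu_f(S)-\nu_f(S\cap A)\leq\sum_{i\in S\setminus A}m_i^\sigma .
\end{align}

\begin{remark}
The bounds of~\cite[Theorems~4 and~5]{JKCP} have the form $f(Q)+\sum_S\alpha_Sf(S\mid Q)$, where $\alpha$ is a fractional partition of the complement of $Q$. Suppose the sets $S\cup Q$ are small. Placing $Q$ first and using \eqref{eq:segment} shows that the gain is at most $G_k(f)$. The choice $Q=\emptyset$ covers Han's inequality and partition subadditivity.
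\end{remark}

A \emph{real rank function} is a function $r(S)=\dim\sum_{i\in S}V_i$, where the $V_i$ are nonzero subspaces of some $\mathbb R^d$. Let the rows of $L$ consist of bases of $V_1,\dots,V_n$, and let $f_\varepsilon\in\Blk$ come from $K=LL^{\mathsf T}+\varepsilon I$. Exactly $\nu_r(S)$ eigenvalues of $K(S)$ equal $\varepsilon$, and the others have positive limits. Hence
\begin{align}\label{eq:limit}
\nu_{f_\varepsilon}/\ln(1/\varepsilon)\longrightarrow\nu_r\qquad(\varepsilon\to0).
\end{align}
Both the right side of \eqref{eq:nuform} and $G_k$ are continuous and positively homogeneous in $\nu$. So a bound valid on $\Blk$ holds for every real rank function, and a ratio of gains attained at a real rank function with $G_k(r)>0$ is approached in $\Blk$ and in $\Ent$. If the $V_i$ are lines, then $f_\varepsilon\in\Det$.

One example will recur. If the $V_i$ with $i\in A$ are one common line and the others are independent lines, then $\nu_r$ equals
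\begin{align}
\chi_A(S)=\max\{|S\cap A|-1,\,0\}.
\end{align}

\section{Near-Optimality of Conditioning for Submodular Functions}
To limit all bounds at once, we construct a second submodular function that agrees with $f$ on small sets and has a large value on $[1:n]$. Every valid bound must allow for that value.

\begin{theorem}\label{thm:main}
For every $f\in\Sub$ there is a $g\in\Sub$ that agrees with $f$ on all sets of size at most $k$ and satisfies
\begin{align}\label{eq:main}
g([1:n])\geq\sum_{i=1}^nf(i)-2k\,G_k(f).
\end{align}
Moreover,
\begin{align}\label{eq:mainratio}
\max\{k,\,2k-4\}\leq\sup_nR_{\Sub}(n,k)\leq2k .
\end{align}
\end{theorem}

\begin{remark}
The first assertion also limits nonlinear bounds, provided they use only small sets and hold for all submodular functions. For a positive definite matrix, let $H$ be Hadamard's bound, and let $C$ be the smallest of the conditioning bounds $\prod_i|K(T_i\cup i)|/|K(T_i)|$ with $|T_i|\leq k-1$. From the principal minors of order at most $k$, submodularity cannot prove an upper bound on $|K|$ below $H(C/H)^{2k}$.
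\end{remark}

Appendix~\ref{app:main} contains the proof. The main difficulty is that the dependence among the variables may occur at many scales. A fixed-point argument assigns to each element a price equal to its average contribution under orderings that sort those same prices. The prices split $\nu_f$ into bounded layers, and each layer is continued linearly beyond size $k$.

The fixed point does not tell us how to find good conditioning sets. The following greedy rule does, at the cost of a factor of four. Start with $A=\emptyset$. While $A\neq[1:n]$, choose a small set $S\not\subseteq A$ that maximizes $\nu_f(S)-\nu_f(S\cap A)$. Append the elements of $S\setminus A$ to the ordering, condition each on its predecessors in $S$, and replace $A$ by $A\cup S$.

\begin{proposition}\label{prop:greedy}
At every $f\in\Sub$, the gain of any $k$-local bound valid on $\Sub$ is at most $8k$ times the gain of the greedy conditioning bound.
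\end{proposition}

The proof is in Appendix~\ref{app:greedy}. The best submodular gain is the value of a linear program with $2^n$ variables. The greedy rule approximates it within a factor $8k$ in at most $n$ passes over the small sets.

\section{Beyond Submodularity: Differential Entropy and Matrix Determinants}
We now admit inequalities that hold for entropies or determinants without holding for all submodular functions. For pairs of random vectors or blocks, they do not change the worst-case factor.

\begin{theorem}\label{thm:pairs}
For every $n\geq3$,
\begin{align*}
R_{\Sub}(n,2)=R_{\Ent}(n,2)=R_{\Blk}(n,2)=2-\frac2{n-1}.
\end{align*}
\end{theorem}

Thus the Chow--Liu tree always achieves at least half the gain of any $2$-local bound valid for differential entropy. The proof is in Appendix~\ref{app:pairs}.

\begin{example}
The matrix
\begin{align*}
K=\begin{pmatrix}2&0&1&1\\0&2&1&-1\\1&1&2&0\\1&-1&0&2\end{pmatrix}
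\end{align*}
is positive definite, with $|K|=4$. Hadamard's inequality gives $16$. With minors of order at most two, Sz\'asz's inequality gives about $10.90$, Ky Fan's gives $9$, and the best conditioning bound is $16(3/4)^3=6.75$. Submodularity, through \eqref{eq:lower0} and \eqref{eq:lower1} below, gives
\begin{align*}
|K|\leq\frac{\prod_{i\leq2<j}|K(\{i,j\})|}{|K(\{1,2\})|\,K_{33}K_{44}}=16(3/4)^4=5.0625 .
\end{align*}
The ratio of the last two gains is $4/3$. By Theorem~\ref{thm:pairs}, no $2$-local bound valid for block matrices does better on $K$.
\end{example}

As soon as triples are allowed, no constant factor suffices.

\begin{theorem}\label{thm:gap}
For every $k\geq3$ and $n\geq36k$, there are a $k$-local bound valid on $\Ent$ and a real rank function $r$ with $G_k(r)>0$ at which the gain of the bound is at least $G_k(r)\sqrt n/(32k^{5/2})$. Consequently,
\begin{align}
\min\{R_{\Ent}(n,k),\,R_{\Blk}(n,k)\}\geq\frac{\sqrt n}{32\,k^{5/2}} .
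\end{align}
\end{theorem}

\begin{remark}
Fix $k\geq3$. By Theorems~\ref{thm:main} and~\ref{thm:gap}, there are Gaussian vectors at which one non-Shannon bound gains $\Omega(\sqrt n)$ times as much as \emph{every} $k$-local bound valid on $\Sub$. In the construction, many groups of variables share the same secrets, but no small set contains two complete groups. The non-Shannon inequality detects the shared secrets from the small sets alone.
\end{remark}

Appendix~\ref{app:gap} contains the proof. We do not know the true growth rate in Theorem~\ref{thm:gap}, or the exact constant in \eqref{eq:mainratio} for $k\geq3$.

We turn to matrices with scalar entries. After the diagonal is normalized to one, the bounds of Sz\'asz, Fischer, Ky Fan, and~\cite{JKCP} are products of nonnegative powers of determinants of Schur complements. No inequality of that shape can be far better than conditioning.

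\begin{theorem}\label{thm:positive}
Let $w_{S,T}\geq0$ for $T\subset S$ and $|S|\leq k$. Suppose that
\begin{align}\label{eq:positive}
|K|\leq\prod_{S,T}\left(\frac{|K(S)|}{|K(T)|}\right)^{w_{S,T}}
\end{align}
for every positive definite $n\times n$ matrix with unit diagonal. Then, for every $f\in\Sub$,
\begin{align}
\sum_{S,T}w_{S,T}\big(\nu_f(S)-\nu_f(T)\big)\leq k\,G_k(f).
\end{align}
\end{theorem}

The left side is the gain of \eqref{eq:positive} at $f$. The theorem also applies to every entropy inequality of this shape, Shannon or not, since such an inequality holds for Gaussian variables. The proof is in Appendix~\ref{app:positive}. Our last result, proved in Appendix~\ref{app:scalar}, shows that the sign condition is needed.

\begin{theorem}\label{thm:scalar}
Let $K=(\rho_{ij})$ be a positive definite $n\times n$ matrix with unit diagonal, and let the nonempty sets $P,Q$ partition $[1:n]$. Then
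\begin{align}\label{eq:scalar}
|K|^4\leq\frac{\prod_{i\in Q,\,j\in P}(1-\rho_{ij}^2)}{\prod_{i,i'\in Q:\,i<i'}(1-\rho_{ii'}^2)^{13|P||Q|}} .
\end{align}
Consequently, $R_{\Det}(n,2)\geq(n+1)/16$ for $n\geq2$.
\end{theorem}

\begin{remark}
For $n\geq31$ and $|P|=\lfloor n/2\rfloor$, Theorem~\ref{thm:pairs} shows that the $2$-local bound \eqref{eq:scalar} has no proof by submodularity and does not extend to block matrices.
\end{remark}

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix $f\in\Sub$ and write $\nu=\nu_f$. A \emph{layering} of $\nu$ consists of sets $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_s$, supermodular functions $\nu_0=0,\nu_1,\dots,\nu_s$ on $2^{[1:n]}$, and numbers $M_1,\dots,M_s\geq0$ such that
\begin{enumerate}[label=(\roman*)]
\item $\nu_j(S)=\nu_j(S\cap A_j)$ for all $S$, and $\nu_j$ vanishes on sets of size at most one;
\item $\delta_j:=\nu_j-\nu_{j-1}$ takes values in $[0,M_j]$ on small sets;
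\item $\nu_s=\nu$ on small sets.
\end{enumerate}
Its \emph{cost} is $\sum_jM_j|A_j|$. Note that $\delta_j(S)$ depends only on $S\cap A_j$.

\begin{lemma}\label{lem:extend}
If $\nu$ has a layering of cost $c$, then some $g\in\Sub$ agrees with $f$ on small sets and has $\nu_g([1:n])\leq2c$.
\end{lemma}
\begin{proof}
Define
\begin{align*}
\tilde\delta_j(S)=\begin{cases}\delta_j(S),&|S\cap A_j|\leq k,\\2M_j(|S\cap A_j|-k),&|S\cap A_j|>k,\end{cases}
\end{align*}
and $\tilde\nu=\sum_j\tilde\delta_j$. Then $\tilde\nu=\nu$ on small sets and $\tilde\nu([1:n])\leq2c$. It suffices to show that $\tilde\nu$ is supermodular, for we can then take $g(S)=\sum_{i\in S}f(i)-\tilde\nu(S)$.

Fix $S$ and distinct $a,b\notin S$, and put $U=S\cup\{a,b\}$. Write $\Delta$ for the second difference on the left side of \eqref{eq:square}. Let $J\geq0$ be the largest index with $|U\cap A_J|\leq k$. On subsets of $U$ we have $\sum_{j\leq J}\tilde\delta_j=\nu_J$, and $\Delta\nu_J\geq0$.

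Now let $j>J$. If $a$ or $b$ lies outside $A_j$, then $\Delta\tilde\delta_j=0$. Otherwise put $u=|U\cap A_j|\geq k+1$. If $u=k+1$, then (ii) gives
\begin{align*}
\Delta\tilde\delta_j=2M_j-\delta_j(S\cup a)-\delta_j(S\cup b)+\delta_j(S)\geq0 .
\end{align*}
If $u=k+2$, then $\Delta\tilde\delta_j=\delta_j(S)\geq0$. If $u\geq k+3$, then $\Delta\tilde\delta_j=0$. Hence $\Delta\tilde\nu\geq0$.
\end{proof}

\begin{lemma}\label{lem:layer}
The function $\nu$ has a layering of cost at most $k\,G_k(f)$.
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the convex hull of the vectors $m^\sigma=(m_i^\sigma)_{i=1}^n$. Say that $\sigma$ \emph{sorts} $p\in\mathcal K$ if it lists the coordinates of $p$ in nonincreasing order. Put
\begin{align*}
\Phi(p)=\operatorname{conv}\{m^\sigma:\sigma\text{ sorts }p\}.
\end{align*}
This is a nonempty compact convex subset of $\mathcal K$. Every ordering that sorts a point sufficiently close to $p$ also sorts $p$, so $\Phi$ has a closed graph. By Kakutani's fixed-point theorem, some $p\in\mathcal K$ satisfies $p\in\Phi(p)$. We have $p_i\geq0$ and $\sum_ip_i\leq G_k(f)$.

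Let $\pi_1>\dots>\pi_s$ be the distinct positive values among the $p_i$, and put $\pi_{s+1}=0$. Let $A_0=\emptyset$ and $A_j=\{i:p_i\geq\pi_j\}$ for $1\leq j\leq s$. Each $A_j$ is an initial segment of every ordering that sorts $p$. Since $p\in\Phi(p)$, averaging \eqref{eq:segment} gives
\begin{align}\label{eq:price}
\nu(S)-\nu(S\cap A_j)\leq\sum_{i\in S\setminus A_j}p_i
\end{align}
for all small $S$ and $0\leq j\leq s$. For $j=s$, this and monotonicity give $\nu(S)=\nu(S\cap A_s)$.

Define $d_l(S)=\nu(S\cap A_l)-\nu(S\cap A_{l-1})$. Applying \eqref{eq:price} to $S\cap A_l$ with $j=l-1$ shows that, for small $S$,
\begin{align}\label{eq:dl}
0\leq d_l(S)\leq\pi_l\,|S\cap(A_l\setminus A_{l-1})| .
\end{align}
Now set
\begin{align*}
\nu_j=\sum_{l=1}^j\Big(1-\frac{\pi_{j+1}}{\pi_l}\Big)d_l .
\end{align*}
The coefficients are nonnegative and nonincreasing in $l$. Summation by parts therefore expresses $\nu_j$ as a nonnegative combination of the functions $S\mapsto\nu(S\cap A_l)$ with $l\leq j$. So $\nu_j$ is supermodular and satisfies (i). Also $\nu_s(S)=\nu(S\cap A_s)$, which gives (iii). Finally,
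\begin{align*}
\delta_j=(\pi_j-\pi_{j+1})\sum_{l=1}^j\frac{d_l}{\pi_l}.
\end{align*}
By \eqref{eq:dl}, condition (ii) holds with $M_j=k(\pi_j-\pi_{j+1})$. The cost is
\begin{align*}
k\sum_j(\pi_j-\pi_{j+1})|A_j|=k\sum_ip_i\leq k\,G_k(f).\qquad\qedhere
\end{align*}
\end{proof}

The two lemmas prove \eqref{eq:main}. A $k$-local bound valid on $\Sub$ has the same gain at $f$ as at $g$, and its gain at $g$ is at most $\nu_g([1:n])$. Hence $R_{\Sub}(n,k)\leq2k$.

For the lower bound, let $\mathcal E$ be a family of $k$-element sets, called edges. Let $\nu(S)$ be the number of edges contained in $S$, and put $f=-\nu$. Then $f\in\Sub$ and $\nu_f=\nu$. Moreover, $m_i^\sigma=1$ if $i$ is the last element of some edge, and $m_i^\sigma=0$ otherwise.

Partition the ground set into $Y=\{y_1,\dots,y_k\}$ and nonempty sets $D_1,\dots,D_N$. In both constructions below, every edge is the union of one $D_l$ and a subset of $Y$. Only the last element of $D_l$ can be last in an edge, so $G_k(f)\leq N+k$. By \eqref{eq:condsub}, every total correlation function satisfies
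\begin{align}\label{eq:lower0}
\nu([1:n])\geq\sum_{l=1}^N\nu(D_l\cup Y)-(N-1)\nu(Y).
\end{align}

First take $|D_l|=k-1$, with all the sets $D_l\cup y_j$ as edges. By \eqref{eq:condsub}, the inequality
\begin{align}\label{eq:lower1}
\nu(D_l\cup Y)\geq\sum_{j=1}^k\nu(y_j\mid D_l)
\end{align}
is valid on $\Sub$. Substituting it in \eqref{eq:lower0} gives a $k$-local bound with gain $kN$ at $f$.

Next, for $k\geq3$, take $|D_l|=k-2$. The edges are the sets $D_l\cup\{y_a,y_j\}$ with $a\in\{1,2\}$ and $j\geq3$. Writing unions by juxtaposition, \eqref{eq:condsub} and supermodularity give
\begin{align*}
\nu(D_lY)&\geq\sum_{j=3}^k\big[\nu(D_ly_1y_2y_j)-\nu(D_ly_1y_2)\big]\\
&\geq\sum_{j=3}^k\big[\nu(D_ly_1y_j)+\nu(D_ly_2y_j)\\
&\hspace{4.5em}-\nu(D_ly_j)-\nu(D_ly_1y_2)\big].
\end{align*}
Substituting in \eqref{eq:lower0} gives a $k$-local bound, valid on $\Sub$, with gain $(2k-4)N$ at $f$. Letting $N\to\infty$ in the two constructions completes the proof.

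\section{Proof of Proposition~\ref{prop:greedy}}\label{app:greedy}
Let $\gamma_i$ be the maximum attained at step $i$, and put $\gamma_i=0$ after the rule stops. The gain of the greedy bound is $\sum_i\gamma_i$. Since $\nu=\nu_f$ is nondecreasing and $A$ grows, we have $\gamma_1\geq\gamma_2\geq\cdots$.

Let $A_j$ be the set $A$ after $2^j-1$ steps, continuing until $A_j=[1:n]$. Put $\nu_j(S)=\nu(S\cap A_j)$. For small $S$,
\begin{align*}
0\leq\nu_j(S)-\nu_{j-1}(S)\leq\nu(S)-\nu(S\cap A_{j-1})\leq\gamma_{2^{j-1}} .
\end{align*}
So we have a layering with $M_j=\gamma_{2^{j-1}}$ and $|A_j|\leq k(2^j-1)$. For $j\geq2$, the number $2^{j-2}\gamma_{2^{j-1}}$ is at most the sum of the $\gamma_i$ with $2^{j-2}<i\leq2^{j-1}$. The cost is therefore at most $4k\sum_i\gamma_i$, and Lemma~\ref{lem:extend} gives the result.

\section{Proof of Theorem~\ref{thm:pairs}}\label{app:pairs}
\begin{lemma}\label{lem:graph}
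Let $\Gamma$ be a graph on a set $C\subseteq[1:n]$ with $|C|=m\geq1$. There is a positive multiple $\nu_\Gamma$ of the total correlation of a real rank function with the following properties. It equals $1$ on the edges of $\Gamma$ and $0$ on all other pairs, and $\nu_\Gamma([1:n])\leq\max\{m-1,\,2m-4\}$.
\end{lemma}
\begin{proof}
If $\Gamma$ is complete, take $\chi_C$. Otherwise, consider the Euclidean space of dimension $d=2^m$ with an orthonormal basis $(v_x)$ indexed by $x\in\{0,1\}^C$. Let $x^i$ be $x$ with coordinate $i$ flipped. For $i\in C$, define
\begin{align*}
Z_iv_x=(-1)^{\sum_jx_j}\,v_{x^i},
\end{align*}
where the sum runs over the $j\in C$ with $j<i$ that are not adjacent to $i$. Each $Z_i$ is an orthogonal involution. For $i\neq j$, the matrices $Z_i$ and $Z_iZ_j$ have zero diagonal. Also, $Z_i$ and $Z_j$ commute if $i$ and $j$ are adjacent, and anticommute otherwise.

Let $V_i$ be the fixed space of $Z_i$, which has dimension $d/2$. For adjacent $i,j$, the projection onto $V_i\cap V_j$ is $(I+Z_i)(I+Z_j)/4$, whose trace is $d/4$. For nonadjacent $i,j$, any $v\in V_i\cap V_j$ satisfies $v=Z_iZ_jv=-Z_jZ_iv=-v$, so $V_i\cap V_j=0$. Such a pair exists, and therefore the $V_i$ span the whole space.

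Give the indices outside $C$ independent lines in additional dimensions. The resulting rank function has $\nu_r(\{i,j\})=\dim(V_i\cap V_j)$ and $\nu_r([1:n])=md/2-d$. Take $\nu_\Gamma=4\nu_r/d$.
\end{proof}

Put $R=(2n-4)/(n-1)$. Let $\nu([1:n])\geq\sum_{i<j}c_{ij}\nu(\{i,j\})$ be a bound valid on $\Blk$. This includes all $2$-local bounds valid on $\Ent$ or on $\Sub$. By \eqref{eq:limit} and Lemma~\ref{lem:graph}, every graph $\Gamma$ on $m\leq n$ vertices satisfies
\begin{align}\label{eq:sparse}
\sum_{\{i,j\}\in\Gamma}c_{ij}\leq\max\{m-1,\,2m-4\}\leq R(m-1).
\end{align}

Given $f\in\Sub$ and $\tau\geq0$, let $\Gamma_\tau$ be the graph on $[1:n]$ whose edges are the pairs with $\nu_f(\{i,j\})>\tau$. Let $\kappa(\tau)$ be its number of components. Applying \eqref{eq:sparse} to each component gives
\begin{align*}
\sum_{i<j}c_{ij}\nu_f(\{i,j\})&=\int_0^\infty\sum_{\{i,j\}\in\Gamma_\tau}c_{ij}\,d\tau\\
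&\leq R\int_0^\infty(n-\kappa(\tau))\,d\tau .
\end{align*}
By Kruskal's algorithm, the last integral is the maximum weight of a spanning tree for the weights $\nu_f(\{i,j\})$. This equals $G_2(f)$, because the choices of at most one predecessor per element, over all orderings, produce exactly the forests. Hence all three ratios are at most $R$.

For the reverse inequality, let $\Gamma$ be the complete bipartite graph with parts $Y=\{1,2\}$ and $\{3,\dots,n\}$. At $\nu_\Gamma$, the conditioning gain is $n-1$. The bound obtained from \eqref{eq:lower0} and \eqref{eq:lower1} with $k=2$ is valid on $\Sub$ and has gain $2n-4$. By \eqref{eq:limit}, all three ratios are at least $R$.

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
Put $t=k-1\geq2$. Let $q$ be the largest prime not exceeding $\sqrt{n/(4k)}$. Then $q\geq3$, and $q\geq\frac14\sqrt{n/k}$ by Bertrand's postulate. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. We call $(m,s)\in\mathbb F_q^2$ a \emph{point} in \emph{column} $m$.

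\subsection{The rank function}
Consider the real vector space of all assignments to \emph{secrets} $z_m$ and \emph{shares} $u_{m,s,i}$, $i\in[1:t]$, such that
\begin{align*}
u_{m,s,1}+\dots+u_{m,s,t}=z_m\quad\text{for every point }(m,s).
\end{align*}
Each secret or share is a linear functional on this space. A \emph{variable} is a list of such functionals. Let $r(S)$ be the dimension of the span of the functionals in the variables of $S$. The set $V$ of variables consists of the following.
\begin{itemize}[leftmargin=*]
\item Three copies $e,e',e''$ of every secret and every share. The unprimed copy is called a \emph{probe}.
\item For every point, two copies $w,w'$ of the list of its $t$ shares. These are called \emph{bundles}.
\item For every set $L$ of points described below, a \emph{group} $D_L$ of $t$ variables
\begin{align*}
a_{L,i}=(u_{m,s,i})_{(m,s)\in L},\qquad i\in[1:t].
\end{align*}
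\end{itemize}
The sets $L$ are the $N=q(q-1)$ \emph{full lines} $\{(m,\alpha m+\beta):m\in\mathbb F_q\}$ with $\alpha\neq0$, and the $q-1$ segments $L_j=\{(m,j):m<j\}$ with $1\leq j\leq q-1$. Each has at most one point in each column, and any two have at most one point in common. We have
\begin{align*}
|V|=3(q+tq^2)+2q^2+t(q^2-1)\leq4kq^2\leq n .
\end{align*}
We may add independent variables to reach $n$. They change neither $G_k(r)$ nor the gain of a bound supported on $V$, so we work with $V$.

\subsection{Conditioning gains little}
We show that $\nu_r(x\mid T)\leq t$ whenever $x\notin T$ and $|T|\leq t$. Since $\nu_r(x\mid T)=r(x)-r(x\mid T)$, this is clear unless $x=a_{L,i}$ belongs to a group.

Say that a variable outside $D_L$ \emph{touches} $(m,s)\in L$ if it contains a share at $(m,s)$, is a copy of $z_m$, or is a bundle in column $m$. Each such variable touches at most one point of $L$. So at least $|L|-t$ points are touched by no variable of $T$. For each such point $(m,s)$, we give an assignment on which $T$ vanishes and $x$ is the unit vector at $(m,s)$.

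If $T$ omits some $a_{L,i'}$ with $i'\neq i$, set $u_{m,s,i}=1$ and $u_{m,s,i'}=-1$, and set everything else to zero.

Otherwise $T$ contains the other $t-1$ members of $D_L$ and at most one further variable $y$. The variable $y$, if present, contains at most one share at each point of column $m$, and none at $(m,s)$. Set $z_m=u_{m,s,i}=1$. At every other point of column $m$, set to $1$ one share that does not occur in $y$, which is possible because $t\geq2$. Set everything else to zero.

Thus $r(x\mid T)\geq|L|-t\geq r(x)-t$, as required. Summing over the variables gives
\begin{align}\label{eq:smallgain}
0<G_k(r)\leq t|V|\leq4k^2q^2 .
\end{align}

\subsection{Resampling the probes}
Let $V_0$ be the set of variables that are not probes. Let $\mathcal L$ consist of the small subsets of $V_0$ and the subsets of the triples $\{e,e',e''\}$. All members of $\mathcal L$ are small. Let $\mathcal C$ be the polyhedral cone of submodular functions $g$ on $2^V$ with $g(\emptyset)=0$ and
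\begin{align}\label{eq:probe}
g(e\mid V\setminus e)=g(e\mid\{e',e''\})\quad\text{for every probe }e .
\end{align}

\begin{lemma}\label{lem:resample}
For every $f\in\Ent$ on $V$, some $g\in\mathcal C$ agrees with $f$ on $\mathcal L$ and on all subsets of $V_0$.
\end{lemma}
\begin{proof}
Let $f(S)=h(X_S)$. Keep $X_{V_0}$. Given $X_{V_0}$, draw the probes independently, each from the original conditional law of $X_e$ given $(X_{e'},X_{e''})$. Let $g$ be the new entropy function. The laws of $X_{V_0}$ and of each triple are unchanged, and \eqref{eq:probe} holds by conditional independence. The values of $g$ on singletons and on $V$ are finite. All other values are finite because the total correlation of a subset lies between $0$ and that of $V$.
\end{proof}

\begin{lemma}\label{lem:forced}
If $g\in\mathcal C$ and $\nu_g=\nu_r$ on $\mathcal L$, then $\nu_g(V_0)\geq(N-1)q$.
\end{lemma}
\begin{proof}
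After adding a modular function, we may assume that both sides of \eqref{eq:probe} are zero. By submodularity, $g(e\mid T)\geq0$ for every probe $e$ and every set $T$. Say that $T$ \emph{determines} $e$ if $g(e\mid T)=0$. This property passes to supersets of $T$. Hence, if $T$ determines every probe in a set $E$, then $g(T\cup E)=g(T)$.

Let $A_1,\dots,A_b,C$ be disjoint subsets of $V_0$, and suppose that each $A_l$ determines a set $E_l$ of probes. Put $A=\bigcup_lA_l$ and $E=\bigcup_lE_l$. Then
\begin{align*}
g(A\mid C)=g(A\cup E\mid C)\leq g(E\mid C)+\sum_lg(A_l\mid E_l\cup C),
\end{align*}
and $g(A_l\mid E_l\cup C)=g(A_l\mid C)-g(E_l\mid C)$. Therefore
\begin{align}\label{eq:dp}
\sum_lg(E_l\mid C)-g(E\mid C)\leq\sum_lg(A_l\mid C)-g(A\mid C).
\end{align}

For disjoint sets, write $I(A;B\mid C)=g(A\mid C)-g(A\mid B\cup C)$. This depends only on the values of $\nu_g$ on subsets of $A\cup B\cup C$. When that union lies in $\mathcal L$, it can therefore be computed from $r$. We take $C=\emptyset$ in \eqref{eq:dp} unless stated otherwise.

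\emph{Step 1.} We have $g(e\mid e')=I(e;e''\mid e')=0$, and likewise $g(e\mid e'')=0$. Also $g(e)=I(e;e')=1$. Suppose that the functional $e$ lies in the span of another variable $x\in V_0$. Apply \eqref{eq:dp} with $A_1=e'$, $A_2=e''$, $E_1=E_2=e$, and $C=x$. It gives $g(e\mid x)\leq I(e';e''\mid x)=0$. So $x$ determines $e$.

\emph{Step 2.} Let $U=\{u_1,\dots,u_t\}$ be the probes of the shares at a point $(m,s)$. Applying \eqref{eq:dp} with $A_i=u_i'$ and $E_i=u_i$ gives
\begin{align*}
t-g(U)\leq\nu_g(\{u_1',\dots,u_t'\})=0 .
\end{align*}
By Step 1, each of the bundles $w,w'$ at this point determines $U\cup z_m$. So \eqref{eq:dp} gives $g(U\cup z_m)\leq I(w;w')=t$. Hence $U$ determines $z_m$.

\emph{Step 3.} If $(m,s)\in L$, then $D_L$ determines $U$ by Step 1. By Step 2,
\begin{align*}
g(D_L\cup z_m)\leq g(D_L\cup U\cup z_m)=g(D_L\cup U)=g(D_L).
\end{align*}
So $D_L$ determines $z_m$ for every column $m$ that meets $L$.

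\emph{Step 4.} Let $F_j=\{z_0,\dots,z_{j-1}\}$. For $1\leq j\leq q-1$, the group $D_{L_j}$ determines $F_j$, and $z_j'$ determines $z_j$. The set $D_{L_j}\cup z_j'$ has $k$ elements, and different columns are linearly independent. Thus \eqref{eq:dp} gives
\begin{align*}
g(F_j)+1-g(F_{j+1})\leq I(D_{L_j};z_j')=0 .
\end{align*}
Since $g(F_1)=1$, we obtain $g(F_q)\geq q$.

\emph{Step 5.} The group of each full line determines $F_q$. Let $D$ be the union of these $N$ groups. By \eqref{eq:dp} and subadditivity,
\begin{align*}
(N-1)g(F_q)\leq\sum_{L\text{ full}}g(D_L)-g(D)\leq\nu_g(D).
\end{align*}
Since $\nu_g(D)\leq\nu_g(V_0)$, the lemma follows.
\end{proof}

\subsection{The linear bound}
Consider the linear program that minimizes $\nu_g(V_0)$ over $g\in\mathcal C$, subject to $\nu_g(S)=\nu_r(S)$ for $S\in\mathcal L$. It is feasible because $r\in\mathcal C$, and its value is at least $(N-1)q$ by Lemma~\ref{lem:forced}. Linear programming duality gives real numbers $c_S$ such that
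\begin{align*}
\nu_g(V_0)&\geq\sum_{S\in\mathcal L}c_S\nu_g(S)\quad\text{for all }g\in\mathcal C,\\
\sum_{S\in\mathcal L}c_S\nu_r(S)&\geq(N-1)q\geq q^3/2 .
\end{align*}
By Lemma~\ref{lem:resample} and the monotonicity of total correlation, every $f\in\Ent$ satisfies
\begin{align*}
\nu_f([1:n])\geq\nu_f(V_0)\geq\sum_{S\in\mathcal L}c_S\nu_f(S).
\end{align*}
This is a $k$-local bound valid on $\Ent$, and hence on $\Blk$. By \eqref{eq:smallgain}, the ratio of its gain at $r$ to $G_k(r)$ is at least
\begin{align*}
\frac{q}{8k^2}\geq\frac{\sqrt n}{32k^{5/2}} .
\end{align*}
The last assertion of the theorem follows from \eqref{eq:limit}.

\section{Proof of Theorem~\ref{thm:positive}}\label{app:positive}
After rescaling to unit diagonal, \eqref{eq:positive} says that $\nu([1:n])\geq\sum w_{S,T}(\nu(S)-\nu(T))$ on $\Det$. By \eqref{eq:limit}, this holds for every $\chi_A$. Thus
\begin{align}\label{eq:test}
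\sum_{S,T}w_{S,T}\big(\chi_A(S)-\chi_A(T)\big)\leq|A| .
\end{align}

Take the layering of $\nu_f$ from Lemma~\ref{lem:layer}. For small $S$ and $T\subset S$, we claim that
\begin{align*}
\delta_j(S)-\delta_j(T)\leq M_j\big(\chi_{A_j}(S)-\chi_{A_j}(T)\big).
\end{align*}
The difference in parentheses is a nonnegative integer. If it is positive, the claim follows from $0\leq\delta_j\leq M_j$. If it is zero, then $S\cap A_j=T\cap A_j$ or $|S\cap A_j|\leq1$, and in both cases the left side is zero.

Multiply by $w_{S,T}\geq0$, sum over $S$, $T$, and $j$, and use \eqref{eq:test}. The gain is at most $\sum_jM_j|A_j|\leq k\,G_k(f)$.

\section{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}
Here $\nu(S)=-\ln|K(S)|$. Put $I_{ij}=-\ln(1-\rho_{ij}^2)$, and let $W$ be the sum of $I_{ii'}$ over the pairs in $Q$. We show that, for each $j\in P$,
\begin{align}\label{eq:row}
\sum_{i\in Q}I_{ij}\leq4\nu(j\mid Q)+13|Q|W .
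\end{align}
Let $i_0\in Q$ maximize $|\rho_{ij}|$. By supermodularity, $I_{i_0j}\leq\nu(j\mid Q)$.

Suppose first that $W\leq1/8$. The squared Frobenius norm of $K(Q)-I$ is at most $2W\leq1/4$, so all eigenvalues of $K(Q)$ are at most $3/2$. Put $\rho=(\rho_{ij})_{i\in Q}$ and $x=\rho^{\mathsf T}K(Q)^{-1}\rho$. The Schur complement formula gives $x<1$ and $\nu(j\mid Q)=-\ln(1-x)\geq x$. Hence
\begin{align*}
\sum_{i\in Q}\rho_{ij}^2\leq\tfrac32x\leq\tfrac32\min\{1,\nu(j\mid Q)\}.
\end{align*}
For $i\neq i_0$ this gives $\rho_{ij}^2\leq3/4$, and so $I_{ij}\leq2\rho_{ij}^2$. These terms sum to at most $3\nu(j\mid Q)$, which proves \eqref{eq:row}.

Suppose now that $W>1/8$. Write $K$ as the Gram matrix of unit vectors. Then $\sqrt{1-\rho_{ab}^2}$ is the operator norm distance between the projections onto vectors $a$ and $b$. For $i\neq i_0$, the triangle inequality gives
\begin{align*}
\sqrt{1-\rho_{ii_0}^2}\leq2\sqrt{1-\rho_{ij}^2},
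\end{align*}
that is, $I_{ij}\leq I_{ii_0}+\ln4$. These terms sum to at most $W+|Q|\ln4\leq13|Q|W$, which again proves \eqref{eq:row}.

By \eqref{eq:condsub}, $\sum_{j\in P}\nu(j\mid Q)\leq\nu([1:n])$. Summing \eqref{eq:row} over $j\in P$ therefore gives \eqref{eq:scalar}.

Finally, take $|P|=\lfloor n/2\rfloor$. Let $\rho_{ij}=1/n$ between $P$ and $Q$, and let all other off-diagonal entries be zero. This matrix is positive definite by diagonal dominance. With $\iota=-\ln(1-n^{-2})$, its conditioning gain for $k=2$ is $(n-1)\iota$. The gain of \eqref{eq:scalar} is $|P||Q|\iota/4\geq(n^2-1)\iota/16$. Hence $R_{\Det}(n,2)\geq(n+1)/16$.

\end{document}
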